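# Distributional Difference-in-Differences with Multiple Time Periods: A Shorter Identification Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciaccio (2025) identifies the distribution of untreated potential outcomes of a treated cohort under staggered adoption, assuming distributional parallel trends and copula invariance. I prove his main theorem by matching one threshold across the two groups and reading off an equality of joint distribution functions. The proof needs no densities, no probability integral transform and no auxiliary lemma. It uses continuity of one marginal distribution instead of four. The original assumptions are stated for one-period changes but applied to long differences, and I treat both readings. With long differences, the theorem holds in full. With one-period changes, identification still holds at every horizon, but the original formula can fail after the first period and must be iterated.

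## 1 Introduction

To learn how a policy changes the distribution of an outcome among treated units, one needs the distribution those units would have had without it. Parallel trends does not supply it, even when imposed on the whole distribution of outcome changes (Fan and Yu, 2012). The missing outcome is an initial level plus a change, and the law of a sum depends on how its terms move together.

Callaway and Li (2019) resolve this by assuming that the copula of the two terms is stable over time. Callaway, Li and Oka (2018) assume instead that treated and untreated units share the same copula, and obtain an explicit two-period formula. Theorem 1 of Ciaccio (2025) extends that formula to staggered adoption with a never-treated comparison group.

In this paper, I give a simpler proof of that theorem. Given a cutoff for the initial outcomes of the treated cohort, choose the cutoff that leaves the same fraction of never-treated units below it. By assumption, the two subpopulations below the cutoffs have the same distribution of changes. Written with distribution functions, this is already the joint identity from which the theorem follows.

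Ciaccio gives two proofs. The first, adapted from Callaway and Li (2019), changes variables in a double integral of copula densities. The second, which he attributes to Callaway, Li and Oka (2018), is the shortest earlier proof I know. It converts both variables into ranks in both groups, exchanges the laws of the ranks, and converts back. The present proof removes that round trip, along with the two facts needed to justify it. Ciaccio also reports a concurrent result of Li and Lin (2024), which extends the method of Callaway, Li and Oka to not-yet-treated comparison units. I know that result only through his account.

The tools come from two strands of the literature. In program evaluation, quantile-quantile maps are familiar from Athey and Imbens (2006). Under a different copula assumption, Ghanem, Kédagni and Mourifié (2023) work with upper quantiles and use the fact that a continuous distribution function attains every probability level. In copula theory, moving a threshold through a monotone map is the classical way to show invariance under increasing transformations (Nelsen, 2006, Theorem 2.4.3; Embrechts and Hofert, 2013). I claim neither this device nor the identification formula as new, and I invoke none of these results. The contribution is that one use of the device proves the entire theorem.

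Section 2 states the assumptions and results, Section 3 compares the proofs, and Section 4 concludes. Appendix A contains the proofs.

## 2 Identification

Distribution functions are defined on $\overline{\mathbb R}=[-\infty,\infty]$, with $F(-\infty)=0$ and $F(\infty)=1$. For $u\in[0,1]$, let $F^{-1}(u)=\inf\{x\in\overline{\mathbb R}:F(x)\ge u\}$. The infimum is attained by right-continuity, so

$$
F^{-1}(u)\le x\iff u\le F(x). \tag{1}
$$

A copula $K$ is *a copula of* the real random pair $(A,B)$ if

$$
\mathbb P(A\le a,\ B\le x)=K\big(F_A(a),F_B(x)\big)\qquad\text{for all }a,x\in\overline{\mathbb R}. \tag{2}
$$

This definition is all the copula theory that the proof needs.

### 2.1 Setup

There are $T$ periods, and treatment begins no earlier than period $q\ge2$. The indicator $d_r$ marks units first treated in period $r$, and $C$ marks never-treated units. The observed outcome $Y_s$ equals the potential outcome $Y_s(r)$ when $d_r=1$, and the untreated potential outcome $Y_s(0)$ when $C=1$.

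Fix a cohort $r$. Both this cohort and the never-treated group have positive probability, and I write

$$
\mathbb P_1=\mathbb P(\,\cdot\mid d_r=1),\qquad \mathbb P_0=\mathbb P(\,\cdot\mid C=1).
$$

Units may anticipate treatment by a known number $\rho\ge0$ of periods. The base period is $b=r-\rho-1\ge1$. The target is $F_{Y_t(0)\mid d_r=1}$ for $b<t\le T$.

### 2.2 Identifying assumptions

The numbering follows Ciaccio (2025). As in his Theorem 1, there are no covariates.

**Assumption 1** (*Irreversibility*). Nobody is treated before period $q$, and a treated unit stays treated.

**Assumption 2** (*Random sampling*). The observed paths of outcomes and treatments are independent and identically distributed across units.

**Assumption 3** (*Limited anticipation*). For $s\le b$, the variables $Y_s(r)$ and $Y_s(0)$ have the same distribution under $\mathbb P_1$.

The remaining assumptions concern a pair of periods $(s,t)$ with $s<t$.

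**Assumption 4** (*Distributional parallel trends*). The change $Y_t(0)-Y_s(0)$ has the same distribution function $G$ under $\mathbb P_0$ and $\mathbb P_1$.

**Assumption 5** (*Copula invariance*). The pair $\big(Y_t(0)-Y_s(0),\,Y_s(0)\big)$ has a common copula $K$ under $\mathbb P_0$ and $\mathbb P_1$.

**Assumption 6** (*Continuity*). The distribution function of $Y_s(0)$ under $\mathbb P_0$ is continuous.

Assumption 6 is weaker than the original, which requires continuity of both the level and the change in both groups, and adds support conditions and conditions on treated outcomes.

The choice of pair matters. Ciaccio displays Assumptions 4–6 for consecutive periods, but both of his proofs apply them to $(b,t)$; see steps (A.2) and (A.6) of the first. Theorem 1 below uses them as his proofs do, and Proposition 1 uses them for consecutive periods. The two readings coincide when $t=b+1$.

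### 2.3 Non-parametric identification of the counterfactual distribution

**Theorem 1** (Ciaccio, 2025; for two periods, Callaway, Li and Oka, 2018). *Let Assumptions 1–3 hold, and let Assumptions 4–6 hold for the pair $(b,t)$. Then $F_{Y_t(0)\mid d_r=1}$ is identified, and for every $y\in\mathbb R$,*

$$
F_{Y_t(0)\mid d_r=1}(y)=\mathbb P\Big(Y_t-Y_b+F^{-1}_{Y_b\mid d_r=1}\big(F_{Y_b\mid C=1}(Y_b)\big)\le y\ \Big|\ C=1\Big). \tag{3}
$$

In words, each never-treated unit keeps its own change but starts from the corresponding quantile of the treated cohort. Since the distribution of $Y_t(r)$ in the cohort is observed, the cohort-time quantile treatment effects are identified as well.

If the assumptions hold only between consecutive periods, the same argument applies one period at a time.

**Proposition 1.** *Let Assumptions 1–3 hold, and let Assumptions 4–6 hold for each pair $(s-1,s)$ with $b<s\le t$. Put $H_b=F_{Y_b\mid d_r=1}$ and, for $s=b+1,\dots,t$,*

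$$
H_s(y)=\mathbb P\Big(Y_s-Y_{s-1}+H_{s-1}^{-1}\big(F_{Y_{s-1}\mid C=1}(Y_{s-1})\big)\le y\ \Big|\ C=1\Big). \tag{4}
$$

*Then $F_{Y_t(0)\mid d_r=1}=H_t$, so this distribution is identified.*

The next example shows that the one-period assumptions do not imply (3), even under the original continuity conditions. Formula (3) therefore cannot be proved at every horizon under that reading.

**Example 1.** Let $T=3$, $q=r=2$ and $\rho=0$, so that $b=1$. Let treatment have no effect, and let $V$ be uniform on $[-1,1]$ and independent of group membership. Define the outcomes as follows, giving any units of cohort 3 the never-treated path.

| Group | $Y_1(0)$ | $Y_2(0)$ | $Y_3(0)$ | $Y_2(0)-Y_1(0)$ | $Y_3(0)-Y_2(0)$ |
|---|---|---|---|---|---|
| $C=1$ | $V$ | $-V$ | $2V$ | $-2V$ | $3V$ |
| $d_2=1$ | $3V$ | $V$ | $-2V$ | $-2V$ | $-3V$ |

Every level and change is uniform on a compact interval. Since $V$ is symmetric, each one-period change has the same law in both groups. Each such change is also a negative multiple of the preceding level, so all four pairs have the copula $\max\{u+v-1,0\}$. Thus all the one-period assumptions hold.

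The quantile-quantile map in (3) sends $V$ to $3V$ almost surely. For $t=3$, the right side of (3) is then the distribution function of $2V-V+3V=4V$, while the left side is that of $-2V$. At $y=2$ they equal $3/4$ and $1$, respectively. Recursion (4) gives first the law of $-2V+3V=V$ and then that of $3V-V=2V$, which is correct.

The one continuity condition that remains cannot be omitted.

**Example 2.** Let outcomes be constant over time, equal to $0$ for never-treated units and uniform on $[0,1]$ in the cohort. Assumptions 4 and 5 hold with $K(u,v)=uv$. However, the right side of (3) describes a point mass at $1$, whereas the target is uniform.

## 3 Discussion

The earlier rank proof, as written in Appendix A of Ciaccio (2025), rests on two facts:

- **(a)** A random variable $W$ with distribution function $F$ satisfies $F^{-1}(F(W))=W$ almost surely.
- **(b)** If $(A,B)$ has continuous marginals, then its copula is the joint distribution function of $(F_A(A),F_B(B))$.

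That proof introduces four rank variables, applies (a) to each of them, and applies (b) in each group. It then uses parallel trends to undo the transformation of the change.

The present proof uses neither fact. Establishing (b) from definition (2) takes a threshold calculation in each of the two coordinates. Here one such calculation, in one coordinate and one group, gives the theorem itself.

| | Density proof | Rank proof | This paper |
|---|---|---|---|
| Joint density needed | Yes | No | No |
| Tools | Two copula-density lemmas and a change of variables | Facts (a) and (b) | Equivalence (1) and the intermediate value theorem |
| Variables transformed | Level and change | Level and change, in both groups | Never-treated level only |
| Continuous marginals used | Four | Four | One |

Both the rank proof and the present one also use the fact that a joint distribution function determines the law.

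The removed steps are also where the extra regularity was used. The proof applies unchanged if changes have an atom, as with wage freezes, or if the cohort's initial outcomes do, as with bunching at a minimum wage. In either case the corresponding rank variable is not uniform, and the conclusion of (b) is false.

## 4 Conclusion

Under distributional parallel trends and copula invariance, the joint distribution functions of change and initial level in the two groups differ only in the scale of the initial level. Matching thresholds on that scale proves the identification formula. Assumptions on long differences give the counterfactual distribution in one step, while assumptions on consecutive periods give it recursively.

## Appendix A – Proofs

**Proof of Theorem 1.** Write $B=Y_b(0)$ and $\Delta=Y_t(0)-B$. Let $F_g$ be the distribution function of $B$ under $\mathbb P_g$, and put $m=F_1^{-1}\circ F_0$.

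Fix $a,x\in\overline{\mathbb R}$. Since $F_0$ runs continuously from $0$ to $1$ on the compact interval $\overline{\mathbb R}$, there is a largest $z\in\overline{\mathbb R}$ with $F_0(z)=F_1(x)$. By (1), and then by monotonicity of $F_0$ and maximality of $z$,

$$
m(B)\le x\iff F_0(B)\le F_0(z)\iff B\le z.
$$

Hence (2) and Assumptions 4 and 5 give

$$
\mathbb P_0\big(\Delta\le a,\ m(B)\le x\big)=K\big(G(a),F_0(z)\big)=K\big(G(a),F_1(x)\big)=\mathbb P_1\big(\Delta\le a,\ B\le x\big).
$$

So $(\Delta,m(B))$ has the same law under $\mathbb P_0$ as $(\Delta,B)$ has under $\mathbb P_1$. In particular, $m(B)$ is finite $\mathbb P_0$-almost surely. Adding the coordinates yields

$$
\mathbb P_1\big(Y_t(0)\le y\big)=\mathbb P_0\big(\Delta+m(B)\le y\big). \tag{5}
$$

Untreated outcomes are observed when $C=1$, and $F_1=F_{Y_b\mid d_r=1}$ by Assumption 3. Thus (5) is (3), whose right side depends only on the law of the observed panel. ∎

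**Proof of Proposition 1.** Assumption 3 gives $H_b=F_{Y_b(0)\mid d_r=1}$. Suppose that $H_{s-1}=F_{Y_{s-1}(0)\mid d_r=1}$. The derivation of (5) used only Assumptions 4–6, so it applies with $(s-1,s)$ in place of $(b,t)$. For that pair, $F_1=H_{s-1}$ and $F_0=F_{Y_{s-1}\mid C=1}$, so (5) reads $F_{Y_s(0)\mid d_r=1}=H_s$. Induction gives the claim for $s=t$. By (4), each $H_s$ is determined by the law of the observed panel. ∎
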